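\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\nnot}{\mathtt{not}\;}
\newcommand{\bd}{\mathit{bd}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\NE}{\mathit{NE}}

\title{Stable Models and Answer Sets of Weight Constraint Programs:\\ A Short Proof of a Theorem of Liu and You}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weight constraint program can be read under the stable model semantics, or under the answer set semantics defined by conditional satisfaction. Liu and You showed that the two readings agree on strongly satisfiable programs. We give a short proof of their theorem: one direction is a single chain of inequalities, and the other evaluates a constraint at two sets. As in their work, weights are nonnegative. The second direction requires that no constraint in a rule body contain both an atom and its negation. The original proof assumes this tacitly, and the theorem is false without it. Under the same assumption, the correctness of their translation to strongly satisfiable programs follows at once, and a cancellation step extends the translation to all programs. We also show that their translation to nested expressions, as defined, does not preserve answer sets, and we prove that a modified one does.
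\end{abstract}

\noindent\textbf{Keywords:} weight constraint, stable model, conditional satisfaction, nested expression.

\section{Introduction}

Weight constraints let a rule of an answer set program place bounds on a weighted sum of literals. The \emph{stable model semantics} of \citet{SNS02} interprets them through a reduct. They can also be regarded as aggregates and given the semantics of \citet{PDB07}, which \citet{SP07} and \citet{SPT07} formulate by \emph{conditional satisfaction}: a constraint may be used in a derivation only if it holds in every set between the atoms derived so far and the candidate model. Following \citet{LY13}, we call this second reading the \emph{answer set semantics}.

The main theorem of \citet[Theorems 1 and 2]{LY13} says that the two semantics agree when the constraints in rule bodies are \emph{strongly satisfiable}.\footnote{All statements and numbers that we quote from this work are those of the arXiv version of May 2011.} Every constraint without an upper bound has this property. We know of no proof of the theorem other than theirs. \citet{VBD22} show that conditional satisfaction agrees with several other semantics on convex aggregates, but strongly satisfiable constraints need not be convex.

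In this paper we give a shorter proof. We write the weight of a constraint as the sum of an increasing and a decreasing function. The number that the reduct compares with the lower bound is then visibly at most the weight of every set that conditional satisfaction inspects, and strong satisfiability takes care of the upper bound. The proof covers nonnegative real weights, repeated literals and arbitrary constraints in heads. It uses strong satisfiability only at the candidate model, as does the stronger of the two original statements.

One hypothesis has to be made explicit. To show that answer sets are stable models, the original proof assumes that no body constraint contains both $a$ and $\nnot a$. Without this assumption the statement is false (Example~\ref{ex:complement}). The opposite direction does not need it.

We then turn to the two translations of weight constraint programs given by Liu and You. The translation to strongly satisfiable programs is correct under the same hypothesis, and this is a direct corollary of the main theorem. The hypothesis can always be met by first cancelling complementary literals. The translation to nested expressions is not correct as defined (Example~\ref{ex:nested}). We repair it with an encoding of \citet{PDB03} and give a short proof for the repaired version. We do not treat their encodings of aggregates.

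Section~\ref{sec:prelim} recalls the two semantics. Section~\ref{sec:main} proves the main theorem, shows that its hypotheses are needed, and compares the proof with earlier work. Sections~\ref{sec:tr} and~\ref{sec:nested} deal with the translations, and Section~\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weight Constraint Programs}

A \emph{weight constraint} $W$ is an expression
\begin{equation}\label{eq:W}
l\,[a_1=x_1,\dots,a_n=x_n,\ \nnot b_1=y_1,\dots,\nnot b_m=y_m]\,u ,
\end{equation}
where the $a_i$ and $b_j$ are atoms, not necessarily distinct, and the weights $x_i,y_j$ are nonnegative reals. (Liu and You remove negative weights by preprocessing before they apply either semantics.) The bounds are real numbers, or are omitted, in which case $l=-\infty$ or $u=\infty$. When $W$ is clear from the context, we put $B=\{b_1,\dots,b_m\}$ and, for a set $I$ of atoms,
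\[
w^+(I)=\sum_{i:\,a_i\in I}x_i,\qquad
w^-(I)=\sum_{j:\,b_j\notin I}y_j,\qquad
w(I)=w^+(I)+w^-(I).
\]
As $I$ grows, $w^+(I)$ can only increase and $w^-(I)$ can only decrease. Moreover, $w^-(I)$ depends only on $I\cap B$. We write $I\models W$ if $l\le w(I)\le u$.

A \emph{program} $P$ is a finite set of rules $r$ of the form $W_0\leftarrow W_1,\dots,W_k$, where each $W_i$ is a weight constraint. We write $\bd(r)=\{W_1,\dots,W_k\}$ for the body, and $H(r)$ for the set of atoms that occur unnegated in the head $W_0$. An atom $a$ abbreviates $1[a=1]1$. A set $M$ is a \emph{model} of $P$, written $M\models P$, if it satisfies the head of every rule whose body it satisfies.

Given $P$ and $M$, each semantics uses an operator on the subsets of $M$. A set $S$ is \emph{closed} under an operator $F$ if $F(S)\subseteq S$.

\subsection{Stable Model Semantics}

The \emph{reduct} $W^M$ of (\ref{eq:W}) is the constraint $(l-w^-(M))\,[a_1=x_1,\dots,a_n=x_n]$. The reduct $P^M$ consists of the rules $p\leftarrow W_1^M,\dots,W_k^M$, where $r\in P$ is a rule whose body constraints all have $w(M)\le u$, and $p\in H(r)\cap M$. For $S\subseteq M$ we therefore write
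\[
S\vdash_M W\quad\text{if}\quad l\le w^+(S)+w^-(M)\ \text{ and }\ w(M)\le u .
\]
The atoms that $P^M$ derives from $S$ in one step form the set
\[
T(S)=\bigcup\{H(r)\cap M \mid r\in P,\ S\vdash_M W\text{ for all }W\in\bd(r)\}.
\]
A stable model is a model $M$ of $P$ that is the least set closed under the rules of $P^M$. Since all heads of $P^M$ lie in $M$, this says the following.

\begin{definition}[\citealp{SNS02}]\label{def:sm}
$M$ is a \emph{stable model} of $P$ if $M\models P$ and no proper subset of $M$ is closed under $T$.
\end{definition}

\subsection{Answer Set Semantics}

A set $S\subseteq M$ \emph{conditionally satisfies} $W$, written $S\models_M W$, if $I\models W$ for every $I$ with $S\subseteq I\subseteq M$. Put
\[
K(S)=\bigcup\{H(r)\cap M \mid r\in P,\ S\models_M W\text{ for all }W\in\bd(r)\}.
\]
An answer set is a model $M$ of $P$ that is the limit of $\emptyset,K(\emptyset),K(K(\emptyset)),\dots$. As $K$ is monotone and $P$ is finite, this limit is the least set closed under $K$. So the definition takes the same form as before.

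\begin{definition}[\citealp{SPT07}]\label{def:as}
$M$ is an \emph{answer set} of $P$ if $M\models P$ and no proper subset of $M$ is closed under $K$.
\end{definition}

Liu and You define the operator through the \emph{instance} of $P$, which first discards the rules whose heads are false in $M$. For a model $M$ this changes nothing: the body of such a rule is false in $M$, so no $S$ satisfies it conditionally.\footnote{We follow the definitions as their proofs use them. Their Section 2.3 prints a strict upper inclusion for $I$, whereas their Definition 2 and the proof of their Lemma 2 use a non-strict one. Their Definition 5 does not mention $M\models P$, which their Proposition 1 and the proof of their Theorem 1 assume. Without it, $\emptyset$ would be an answer set of the fact $a\leftarrow$.}

\section{Comparing Stable Models with Answer Sets}\label{sec:main}

We first prove the theorem. We then show what goes wrong without its hypotheses, and finally compare the argument with the original.

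\subsection{Where the Semantics Coincide}

\begin{definition}[\citealp{LY13}]
A constraint $W$ is \emph{strongly satisfiable by $M$} if $M\not\models W$, or if $w(M\setminus V)\le u$ for all $V\subseteq M\cap B$. A program is \emph{strongly satisfiable} if its body constraints are strongly satisfiable by every set.
\end{definition}

\begin{definition}
A constraint (\ref{eq:W}) is \emph{complement-free} if no $a_i$ lies in $B$. A program is \emph{complement-free} if each of its body constraints is.
\end{definition}

The second condition concerns one constraint at a time. An atom may be positive in one constraint and negated in another, and heads are unrestricted.

\begin{lemma}\label{lem:main}
Let $W$ be a weight constraint and let $S\subseteq M$.
\begin{itemize}
\item[\textup{(i)}] If $W$ is strongly satisfiable by $M$, then $S\vdash_M W$ implies $S\models_M W$.
\item[\textup{(ii)}] If $W$ is complement-free, then $S\models_M W$ implies $S\vdash_M W$.
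\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $S\subseteq I\subseteq M$ and put $V=(M\cap B)\setminus I$. The set $M\setminus V$ contains $I$ and agrees with $I$ on $B$, so
\begin{equation}\label{eq:chain}
l\ \le\ w^+(S)+w^-(M)\ \le\ w(I)\ \le\ w(M\setminus V).
\end{equation}
The case $I=M$, together with $w(M)\le u$, gives $M\models W$. By strong satisfiability, the last term of (\ref{eq:chain}) is therefore at most $u$ for every $I$.

(ii) Both $M$ and $J=S\cup(M\cap B)$ satisfy $W$. Hence $w(M)\le u$ and, as no $a_i$ lies in $B$, also $l\le w(J)=w^+(S)+w^-(M)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ be a program and $M$ a set of atoms.
\begin{itemize}
\item[\textup{(i)}] If every body constraint of $P$ is strongly satisfiable by $M$, and $M$ is a stable model of $P$, then $M$ is an answer set of $P$.
\item[\textup{(ii)}] If $P$ is complement-free and $M$ is an answer set of $P$, then $M$ is a stable model of $P$.
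\end{itemize}
In particular, the stable models of a complement-free, strongly satisfiable program are exactly its answer sets.
\end{theorem}

\begin{proof}
In case (i), Lemma~\ref{lem:main} gives $T(S)\subseteq K(S)$ for all $S\subseteq M$. A proper subset of $M$ closed under $K$ would thus be closed under $T$, and there is no such set. In case (ii), exchange $T$ and $K$.
\end{proof}

This proves Theorems 1 and 2 of \citet{LY13}, and the inclusion in their Theorem 3, with the tacit hypothesis stated.

\subsection{Where the Semantics Differ}

Complement-freeness cannot be dropped, even for strongly satisfiable programs.

\begin{example}\label{ex:complement}
Let $M=\{a\}$, and let $P$ consist of the rule
\[
a\leftarrow 1[a=1,\nnot a=1].
\]
The body has no upper bound, so $P$ is strongly satisfiable. Every set satisfies the body, so $K(\emptyset)=M$ and $M$ is an answer set. But $w^+(\emptyset)+w^-(M)=0$, so $T(\emptyset)=\emptyset$ and $M$ is not a stable model.
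\end{example}

This sensitivity of the reduct was noticed, in the setting of negative weights, by \citet[footnote 6]{FL05}. The original proof excludes it in Lemma 2(i), where it chooses a set that agrees with $S$ on the $a_i$ and with $M$ on the $b_j$. In Example~\ref{ex:complement}, no such set exists for $S=\emptyset$.

Strong satisfiability, in turn, cannot be replaced by a weaker condition on single complement-free constraints.

\begin{proposition}
Let $M$ be finite, and let $W$ be complement-free but not strongly satisfiable by $M$. Then there is a program, with $W$ as its only body constraint, of which $M$ is a stable model but not an answer set.
\end{proposition}

\begin{proof}
We have $M\models W$, and $w(S)>u$ for some $S=M\setminus V$ with $\emptyset\ne V\subseteq M\cap B$. Take the facts $a\leftarrow$ for $a\in S$ and the rules $b\leftarrow W$ for $b\in V$. Then $M$ is a model. Since $S\not\models W$, we have $K(S)=S$, so $M$ is not an answer set. Since $w^+(S)=w^+(M)$, we have $S\vdash_M W$. A set closed under $T$ contains $S$, and hence contains $T(S)=M$. So $M$ is a stable model.
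\end{proof}

For $W=[\nnot a=1]0$ and $M=\{a\}$, this is Example 3 of \citet{LY13}.

\subsection{Comparison to Liu and You's Proof}

The original proof first reduces to programs with atomic heads. It then proves a counterpart of Lemma~\ref{lem:main} by contraposition. In the harder direction, it distinguishes cases according to whether $S$ satisfies $W$, selects a violating set, and determines which bound that set violates. It then modifies the set and carries the violation back to $S$ through the reduct with respect to the modified set. An induction on the stages of the two derivations completes the proof.

Here the split $w=w^++w^-$ replaces that analysis by the chain (\ref{eq:chain}). There is no violating set to modify, no case distinction, and no reduct with respect to a set other than $M$. Comparing closed sets makes the stage-by-stage induction unnecessary. The proof also shows that each hypothesis serves exactly one direction.

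Several ingredients are not new. Sets corresponding to $J$ and $M\setminus V$ occur in the proof of Liu and You. Evaluating a sum over an interval of sets by its extreme values is the idea behind the bound approximation of \citet{PDB07}; see also \citet{AFG23}. Comparing semantics through satisfaction relations on pairs of sets is the method of \citet{LPST10} and \citet[Proposition 6]{VBD22}. Our proof does not rely on any result of these papers.

\section{Translation to Strongly Satisfiable Programs}\label{sec:tr}

Liu and You remove upper bounds by complementing literals. We derive the correctness of this translation from Theorem~\ref{thm:main}, without the separate computation with reducts in their Theorem 4.

\begin{definition}[\citealp{LY13}]
Let $W$ be the constraint (\ref{eq:W}) and $t$ the sum of all its weights. Let $W_l$ be $W$ without its upper bound, and let $W_u$ be
\[
(t-u)\,[\nnot a_1=x_1,\dots,\nnot a_n=x_n,\ b_1=y_1,\dots,b_m=y_m].
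\]
The program $\Tr(P)$ results from $P$ when each body constraint $W$ is replaced by $W_l,W_u$.
\end{definition}

To cover all programs we add a cancellation step. While some body constraint has entries $a=x$ and $\nnot a=y$, subtract $\min(x,y)$ from these two weights and from both bounds, and delete one of the two entries whose weight is now $0$. Each step deletes an entry, so the process ends in a complement-free program $P^\circ$. If $P$ is complement-free, then $P^\circ=P$, and the next result is Theorem 5 of \citet{LY13}.

\begin{theorem}\label{thm:tr}
For every program $P$, the answer sets of $P$ are exactly the stable models of $\Tr(P^\circ)$.
\end{theorem}

\begin{proof}
A cancellation step lowers the bounds and every value $w(I)$ by the same amount. The weight of $W_u$ at $I$ is $t-w(I)$, so $I\models W$ iff $I\models W_l$ and $I\models W_u$. Corresponding rules of $P$ and $\Tr(P^\circ)$ thus have the same head, and their bodies are satisfied by the same sets. The two programs therefore have the same models and the same operators $K$, and hence the same answer sets. Finally, $\Tr(P^\circ)$ is complement-free and has no upper bounds in its bodies, so Theorem~\ref{thm:main} applies to it.
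\end{proof}

\section{Translation to Programs with Nested Expressions}\label{sec:nested}

Theorem 9 of \citet{LY13}, the main result of their Section 6, asserts that the answer sets of $P$ are the stable models of a program $\NE(P)$ with nested expressions. We give a counterexample and then prove the assertion for a modified translation.

\subsection{Nested Expressions and the Original Encoding}

Formulas are built from atoms, $\top$ and $\bot$ by conjunction (comma), disjunction (semicolon) and $\mathtt{not}$, and are evaluated classically. Empty conjunctions are $\top$ and empty disjunctions are $\bot$. The reduct $F^M$ replaces each outermost subformula $\nnot G$ by its truth value in $M$. In particular, $M\models F^M$ iff $M\models F$. A set $M$ is a \emph{stable model} of a set $\Pi$ of rules $F\leftarrow G$ if it is a minimal model of $\Pi^M=\{F^M\leftarrow G^M\mid (F\leftarrow G)\in\Pi\}$ \citep{LTT99}.

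Let $D$ be the set of atoms of a constraint $W$. For $X\subseteq Y\subseteq D$, let $C(X,Y)$ be the conjunction of the atoms in $X$ and the literals $\nnot d$ with $d\in D\setminus Y$. Liu and You define $\NE(W)$ as the disjunction of the formulas $C(X,X)$ with $X\subseteq D$ and $X\models W$. They translate a rule $r$ with $H(r)=\{p_1,\dots,p_h\}$ to
\[
(p_1;\nnot p_1),\dots,(p_h;\nnot p_h),\NE(W_0)\ \leftarrow\ \NE(W_1),\dots,\NE(W_k).
\]

\begin{example}\label{ex:nested}
Let $P$ consist of $a\leftarrow$ and $b\leftarrow 1[a=1,b=1]$. The model $M=\{a,b\}$ is an answer set, because $K(\emptyset)=\{a\}$ and $K(\{a\})=M$. The body of the second rule is translated to
\[
(a,\nnot b);(b,\nnot a);(a,b).
\]
So $\NE(P)^M$ is equivalent to the two rules $a\leftarrow$ and $b\leftarrow a,b$. These have the smaller model $\{a\}$, and $M$ is not a stable model of $\NE(P)$.

Heads cause a second failure. The rule $[\nnot a=1]0\leftarrow$ is translated to $a\leftarrow$, which has the stable model $\{a\}$. This is not an answer set of the rule, since $H(r)=\emptyset$.
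\end{example}

\subsection{A Translation that Preserves Answer Sets}

We make two changes. The first is to list the intervals of sets on which $W$ holds, instead of single sets. This encoding is due to \citet{PDB03}, and \citet[Section 4.3]{SP07} prove that it captures conditional satisfaction for aggregate programs with atomic heads. The second is to negate the head constraint twice, a form that appears in \citet[proof of Proposition 2]{FL05}.

\begin{definition}
Let $N(W)$ be the disjunction of the formulas $C(X,Y)$ with $X\subseteq Y\subseteq D$ and $X\models_Y W$. The program $N(P)$ contains, for each $r\in P$, the rule $N(r)$:
\[
(p_1;\nnot p_1),\dots,(p_h;\nnot p_h),\ \nnot\nnot N(W_0)\ \leftarrow\ N(W_1),\dots,N(W_k).
\]
\end{definition}

\begin{theorem}\label{thm:nested}
For every program $P$, the answer sets of $P$ are exactly the stable models of $N(P)$.
\end{theorem}

\begin{proof}
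Let $S\subseteq M$. We have $S\models C(X,Y)^M$ iff $X\subseteq S\cap D$ and $M\cap D\subseteq Y$. Thus $S\models N(W)^M$ iff the interval from $S\cap D$ to $M\cap D$ lies in an interval on which $W$ holds, that is, iff $W$ holds on that interval itself. Atoms outside $D$ do not affect $W$, so
\[
S\models N(W)^M\quad\text{iff}\quad S\models_M W .
\]
The case $S=M$ shows that $M\models N(W)$ iff $M\models W$. Consequently, $S$ satisfies the reduct of $N(r)$ iff the following implication holds:
\[
\text{if $S\models_M W$ for all $W\in\bd(r)$, then $H(r)\cap M\subseteq S$ and $M\models W_0$.}
\]
Taking $S=M$, we find that $M\models N(P)^M$ iff $M\models P$. When $M\models P$, the premise of the implication already gives $M\models W_0$, so $S\models N(P)^M$ iff $K(S)\subseteq S$. Hence $M$ is a minimal model of $N(P)^M$ iff it satisfies Definition~\ref{def:as}.
\end{proof}

\section{Conclusion}\label{sec:concl}

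The theorem of Liu and You rests on two facts about a single constraint with nonnegative weights. The value $w^+(S)+w^-(M)$ tested by the reduct is at most the weight of every set between $S$ and $M$, and it is attained if the constraint is complement-free. Strong satisfiability keeps all these weights within the upper bound once $M$ satisfies the constraint. The agreement of the two semantics on complement-free, strongly satisfiable programs follows, and with it the correctness of their first translation on complement-free programs. Their translation to nested expressions needs two changes, after which it preserves the answer sets of every program.

\end{document}
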